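# Learning an Unspecified Shared Representation for Multi-task Pure Exploration in Bilinear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which structural assumptions let $M$ bilinear bandit tasks, with arms in $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$, help one another in pure exploration. We consider every assumption that survives pooling of tasks and linear changes of the arm features. The goal is a near-optimal pair of arms in all but a small fraction of the tasks. We show that only five minimax rates occur: the cost per task has order $1$, $d_1$, $d_2$, $d_1+d_2$ or $d_1d_2$, and the last occurs only when nothing is assumed. One algorithm, BLEND, attains all five. It takes no structural input, is correct on every instance, and needs no diversity, incoherence or singular value condition. Its cost is governed by the slice rank of the tasks, and a lower bound matches this dependence when the slice rank is small relative to the dimensions and the tolerated fraction is small.

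## 1 Introduction

In a bilinear bandit (Jun et al., 2019) the learner pulls a left arm $x\in\mathbb R^{d_1}$ together with a right arm $z\in\mathbb R^{d_2}$ and sees a noisy reward with mean $x^\top\Theta z$. The arms might be a drug and a protein, and pure exploration asks for the best such pair. Treating the problem as a linear bandit costs $\tilde O(d_1d_2/\Delta^2)$ samples, where $\Delta$ is the reward gap (Fiez et al., 2019).

Often the same arms must be screened in many populations, with parameters $\Theta_1,\dots,\Theta_M$. Mukherjee et al. (2023) assume that $\Theta_m=B_1S_mB_2^\top$, with shared feature extractors $B_1,B_2$ and cores $S_m$ of rank $r$. Their algorithm GOBLIN estimates the extractors from the average of the tasks. It then rotates the arms of each task to exploit the rank, which for one task gives the effective dimension $(d_1+d_2)r$. GOBLIN must be given the ranks and the $r$-th singular value $S_r$, and it requires diverse tasks. Du et al. (2023) treat linear tasks in a common subspace, also under diversity.

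The analysis of GOBLIN treats the average task as a low-rank matrix. Averages can have low rank even when neither extractor exists. If $\Theta_m=up_m^\top+q_mv^\top$ with $u,v$ fixed, every average has rank at most two, while the columns of the tasks can span $\mathbb R^{d_1}$ and their rows can span $\mathbb R^{d_2}$. This suggests two questions.

> **1) Is low rank of the averages already enough for a cost of $(d_1+d_2)r$ per task, with no dependence on $S_r$?**
>
> **2) More generally, which assumptions on the tasks reduce their cost, by how much, and must the learner know which one holds?**

Our contributions are the following.

**1)** We give the algorithm BLEND. Its cost adapts to the best decomposition
$$\Theta_m=B_1P_m+Q_mB_2^\top+\sum_{j=1}^{k_0}c_{mj}C_j,\qquad B_1\in\mathbb R^{d_1\times k_1},\quad B_2\in\mathbb R^{d_2\times k_2},\tag{1}$$
in which $B_1,B_2,C_j$ are shared and $P_m,Q_m,c_{mj}$ are arbitrary (Theorem 1). In particular, the answer to the first question is yes.

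**2)** We prove a lower bound that matches up to logarithms in a wide range of the parameters (Theorem 2).

**3)** We determine the minimax rate of every assumption that is closed under pooling and changes of features (Theorem 3).

**4)** These results allow errors on a fraction of the tasks, which Theorem 2 shows to be unavoidable. For tasks drawn from an unknown log-concave distribution, we identify the best pair of every task (Theorem 4).

Several ingredients come from earlier work. The least $k_0+k_1+k_2$ in (1) is the slice rank (Tao, 2016), and Tang et al. (2025) study the first two terms of (1) as a covariance model. Our predictor has the form of Gordon's (1971) blending interpolant. We improve it from counterexamples found by random tests, as in Angluin (1987). Our potential is a regularized tensor scaling objective; see Bürgisser et al. (2018) and Derksen (2022) for its relation to slice rank, and Wiesel (2012) for its convexity.

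Duong et al. (2024, 2026) remove task diversity for regret in sequential linear bandits. Krishnamurthy and Singh (2013) and Zhang (2019) complete tensors from selected entries under the stronger condition of low CP or Tucker rank. Methawisal (2026) shows that large slice rank is witnessed by a subtensor of linear size. That statement is exact, whereas we need uniform error bounds under noise. Our main new tool for this is Lemma 4.

**Preliminaries:** The arm sets $\mathcal X\subset\mathbb R^{d_1}$ and $\mathcal Z\subset\mathbb R^{d_2}$ are finite. A triple $p=(p_0,p_1,p_2)=(m,x,z)$ has three *modes* and mean $\mu(p)=x^\top\Theta_mz$. We have $|\mu|\le S_0$, where $S_0$ need not be known. A pull of $p$ returns $\mu(p)$ plus independent, centered, 1-subGaussian noise whose law depends only on $p$.

As in Du et al. (2023), the learner chooses the task as well as the arms, and we count all pulls. Tasks need not be sampled equally often. An algorithm is *$(\epsilon,\eta,\delta)$-correct* if, with probability at least $1-\delta$, it returns $\epsilon$-optimal pairs for all but at most $\eta M$ tasks.

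A family satisfying (1) has *type* $(k_0,k_1,k_2)$. We take $k_1\le d_1$, $k_2\le d_2$ and $k:=k_0+k_1+k_2\ge1$. Tensors are vectorized when needed, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|v\|_A^2=v^\top Av$. We write $Y_{(i)}$ for the mode-$i$ unfolding of $Y$. For matrices $L=(L_0,L_1,L_2)$ and $S\subseteq\{0,1,2\}$, let $L_S=\bigotimes_{i\in S}L_i$, $L_{-i}=L_{\{i\}^c}$ and $\|Y\|_L=\|Y\|_{L_{\{0,1,2\}}}$. The notation $\tilde O$ hides powers of logarithms of $M,|\mathcal X|,|\mathcal Z|,S_0,1/\epsilon$ and $1/\delta$.

## 2 Pure Exploration with an Unspecified Representation

BLEND runs in phases $\ell=0,1,\dots$, each with two stages. The first builds a cheap predictor of all rewards from $\ell$ *anchor* triples. The second tests the predictor on random tasks, and a failed test supplies the next anchor.

We first describe a version with weights $w_0,w_1,w_2\in[1,\infty]$. An infinite weight switches mode $i$ off: we then fix $L_i=I$ and $b_i=0$ below, and read $\infty\cdot0$ as $0$. Set
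$$\lambda=\epsilon/10,\qquad \nu=\mu/\lambda,\qquad \iota=2\log(52M^3|\mathcal X||\mathcal Z|/\delta).$$

To *measure $\nu(p)$ at precision $\tau$* is to estimate it from fresh pulls with centered, $(\tau/\sqrt\iota)$-subGaussian error. This takes $n_\tau=\lceil\iota/(\lambda\tau)^2\rceil$ pulls. By Lemma 1, measuring it for all $x$ at once takes $2d_1n_\tau$ pulls. For all $z$ it takes $2d_2n_\tau$, and for all $(x,z)$ it takes $4d_1d_2n_\tau$.

### 2.1 Interpolating from the Anchors (Stage 1 of Phase $\ell$)

Let $a^1,\dots,a^\ell$ be the anchors. BLEND stores a *core* $Y\in\mathbb R^{\ell\times\ell\times\ell}$, whose entry $(j_0,j_1,j_2)$ is a measurement of $\nu(a_0^{j_0},a_1^{j_1},a_2^{j_2})$.

For a triple $p$, put $a^{\ell+1}=p$ and let $Y^p$ extend $Y$ by the exact values of $\nu$ in the new entries. Let $Y^p_S$ be the block in which the indices in $S$ range over $[\ell]$ and the others equal $\ell+1$. Thus $Y^p_\emptyset=\nu(p)$ and $Y^p_{\{0,1,2\}}=Y$. The block $y_i(p_i):=Y^p_{\{i\}^c}$ depends only on $p_i$, and we call it the *profile* of $p_i$.

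We want to express each profile through the profiles of the anchors. Ordinary regression fails, because under (1) every unfolding of $Y$ can have full rank. We first discount what the other two modes can explain. Let $L$ minimize, over positive definite $\ell\times\ell$ matrices,
$$F_Y(L)=\|Y\|_L^2+\sum_iw_i\mathcal R(L_i),\qquad \mathcal R(A)=\operatorname{tr}(A-I-\log A)+\|\log A\|^2.\tag{2}$$
Write $\Phi(Y)$ for the minimum, with $\Phi=0$ when $\ell=0$. For finite $w_i$, define
$$\beta_i(y)=\arg\min_b\ w_i\|b\|^2+\|y-Y_{(i)}^\top b\|_{L_{-i}}^2.\tag{3}$$
Explicitly, $\beta_i(y)=H_i^{-1}Y_{(i)}L_{-i}\,y$, where $H_i=w_iI+Y_{(i)}L_{-i}Y_{(i)}^\top$.

BLEND measures each entry of a profile at precision $\frac18\sqrt{w_i/(1+\Phi(Y))}$ and applies $\beta_i$ to obtain $b_i=b_i(p_i)$. Let $s_i(p)=\sqrt{w_i}\|b_i\|$, $s(p)=\max_is_i(p)$ and $u_i=(-b_i,1)$. The *residual* at $p$ is
$$e(p)=\langle Y^p,u_0\otimes u_1\otimes u_2\rangle=\nu(p)-\sum_{S\ne\emptyset}(-1)^{|S|+1}\Big\langle Y^p_S,\bigotimes_{i\in S}b_i\Big\rangle.\tag{4}$$

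The prediction $\hat\nu(p)$ is the sum in (4), with each block of order $|S|\in\{1,2\}$ replaced by an entrywise measurement at precision $\frac18\prod_{i\in S}\sqrt{w_i}$. A block for which $S$ contains a switched-off mode contributes zero and is skipped.

Arm profiles and blocks with $0\in S$ involve only anchor tasks, and are measured once per phase. Everything else is measured when task $m$ is predicted, which happens once in the whole run.

### 2.2 Auditing Random Tasks (Stage 2 of Phase $\ell$)

An *audit* measures the entire reward table of a task. This solves that task and tests the predictor.

**Algorithm 1: BLEND$(w)$**

1. Input: $\mathcal X,\mathcal Z,M,\epsilon,\eta,\delta,w$. Set $n=\lceil\eta^{-1}\log(2M/\delta)\rceil$ and $\ell=0$.
2. **(Stage 1)** Solve (2). Measure the arm profiles and the blocks with $0\in S$.
3. **(Stage 2)** Repeat $n$ times:
   - Draw a uniformly random unaudited task $m$. Measure its table $\tilde\nu(m,\cdot,\cdot)$ at precision $1/4$ and output a maximizer. Stop if no task remains.
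   - Compute $\hat\nu(m,\cdot,\cdot)$. *Flag* $p=(m,x,z)$ if $s(p)>1$ or $|\tilde\nu(p)-\hat\nu(p)|>3$.
   - If some $p$ is flagged, make it anchor $\ell+1$ and measure the new core entries at precision $1/(40(\ell+1))$. Increase $\ell$ and go to step 2.
4. For each remaining task, output a maximizer of $\hat\nu(m,\cdot,\cdot)$.

The full algorithm BLEND runs one copy for each $w\in\{1,2,4,\dots,2^{\lceil\log_2M\rceil},\infty\}^3$, and one more that only measures every table at precision $1/4$. These $J$ copies each use confidence $\delta/J$ and take turns pulling. The first to finish gives the answer.

### 2.3 Sample Complexity Analysis of BLEND

**Theorem 1.** *Let $\epsilon,\eta,\delta\in(0,1)$. BLEND is $(\epsilon,\eta,\delta)$-correct on every instance and uses $\tilde O(Md_1d_2/\epsilon^2)$ pulls. Suppose the tasks have type $(k_0,k_1,k_2)$, and either $\epsilon\le1/k$ or the nonzero $k_i$ are equal. Then with probability at least $1-\delta$ it is correct and the number of pulls is*
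$$\tilde O\left(\frac{M(k_1d_2+k_2d_1+k^2k_0)+k(\eta^{-1}+k_0)\,d_1d_2+k^4(d_1+d_2+k)}{\epsilon^2}\right).\tag{5}$$
*In the remaining case, (5) holds with $1/k$ in place of $\epsilon$.*

**Corollary 1.** *If every convex combination of the tasks has rank at most $r$, the number of pulls is*
$$\tilde O\left(\frac{M(d_1+d_2)r+r\,d_1d_2/\eta+r^4(d_1+d_2)}{\epsilon^2}\right).$$

**Discussion 1.** In (5), the first term pays for predicting the tasks, the second for audits and anchor tables, and the third for the core and the arm profiles. No singular value appears. Corollary 1 gives the effective dimension $(d_1+d_2)r$ per task once $M\gtrsim r^3+\min(d_1,d_2)/\eta$.

Theorem 1 also covers linear bandits. Suppose the tasks span a space of dimension $K$, as in Du et al. (2023), or in Mukherjee et al. (2023) with $K=k_1k_2$. Treat $x\otimes z$ as a left arm in dimension $D=d_1d_2$, with the single right arm $1$. The type is then $(0,K,0)$ and the cost is $\tilde O((MK+KD/\eta+K^4D)/\epsilon^2)$. The additive term of Du et al. (2023, Theorem 4.1) scales as $K^4D^3$. Their guarantee covers every task but needs diversity.

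**Proof (Overview) of Theorem 1:**

**Step 1 (Correctness):** Passing $n$ random audits certifies that $s\le1$ and $|e|\le4$ on most tasks.

**Step 2 (Progress):** The objective (2) is strongly convex along geodesics. If a new anchor raised $\Phi$ only slightly, the new minimizer would be close to the old one, and we show that the anchor would then have been predicted well. Hence each flag raises $\Phi$ by $1/128$.

**Step 3 (Number of phases):** Shrinking the shared directions in (1) shows that $\Phi\le\tilde O(\sum_iw_ik_i)+\ell/256$. With $w_i\approx k/k_i$, there are $\tilde O(k)$ phases.

**Step 4 (Total samples):** The coefficients have Euclidean norm at most $w_i^{-1/2}$. The anchor rows of a task therefore cost $\tilde O(\ell d_2/(w_1\epsilon^2))=\tilde O(k_1d_2/\epsilon^2)$ pulls, and the other blocks are similar. Full proofs are in Appendices A.2 and A.3.

## 3 Optimal Rates for Multi-task Assumptions

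In Sections 3.1 and 3.2 we take $d_1d_2\ge2$, $\epsilon\le1/2$, $\eta\le1/24$ and $\delta\le1/16$.

### 3.1 Lower Bound

**Theorem 2.** *Let the arm sets be the standard bases and the noise be standard Gaussian. Suppose an algorithm makes at most $N$ pulls and is $(\epsilon,\eta,\delta)$-correct on all families of type $(k_0,k_1,k_2)$ with $|\mu|\le1$. Then, for an absolute $c>0$,*
$$N\ge\frac c{\epsilon^2}\min\Big\{Md_1d_2,\ M(1+k_1d_2+k_2d_1)+\frac{k\,d_1d_2}\eta\Big\}.$$
*This holds even if each task is promised to have rank at most one.*

**Discussion 2.** Under the condition on $\epsilon$ in Theorem 1, the two bounds agree up to logarithms when $k_1+k_2\ge1$, $\eta k_0\le1$ and $\min(d_1,d_2)\ge k^3$. The types $(0,r,0)$ and $(0,0,r)$ show that Corollary 1 is also optimal when $\min(d_1,d_2)\ge r^3$.

Taking $\eta<1/M$ shows that no type helps if every task must be solved in the worst case. Taking $k_1=d_1$ shows that low rank of the individual tasks does not help without a condition on $S_r$. Low rank of their averages does.

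### 3.2 Classification of Assumptions

**Definition 1.** A *model* $\mathcal C$ is a set of task families, of all sizes $(M,d_1,d_2)$, that contains a nonzero family and is closed under
$$\Theta'_{m'}=\sum_mc_{m'm}\,G^\top\Theta_mH\tag{6}$$
for arbitrary real matrices $c,G,H$. Set $\chi_1=1$ if $\mathcal C$ contains every family with $d_1=1$, and $\chi_1=0$ otherwise. Define $\chi_2$ in the same way with $d_2=1$.

Bounds on CP rank, Tucker rank, tensor-train rank or the rank of averages all define models. So do their sums and unions.

Fix $A\ge\max(d_1,d_2)$. Let $N^*(\mathcal C)$ be the least budget with the following property: for all arm sets of at most $A$ arms each, some algorithm within the budget is $(\epsilon,\eta,\delta)$-correct on all members of $\mathcal C$ of size $(M,d_1,d_2)$ with $|\mu|\le1$.

**Theorem 3.** *If $\mathcal C$ contains all families, then $N^*(\mathcal C)=\tilde\Theta(Md_1d_2/\epsilon^2)$. For every other model,*
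$$N^*(\mathcal C)=\tilde\Theta\left(\frac1{\epsilon^2}\min\Big\{Md_1d_2,\ M(1+\chi_1d_2+\chi_2d_1)+\frac{d_1d_2}\eta\Big\}\right),$$
*where the constants depend only on $\mathcal C$. BLEND attains these rates without knowing $\mathcal C$.*

**Discussion 3.** All five rates occur.

| Example of a model | Cost per task, times $\epsilon^2$, for large $M$ |
|---|---|
| $\Theta_m=B_1S_mB_2^\top$ | $1$ |
| $\Theta_m=B_1P_m$ | $d_2$ |
| $\Theta_m=Q_mB_2^\top$ | $d_1$ |
| all averages have rank at most $r$ | $d_1+d_2$ |
| no assumption | $d_1d_2$ |

Thus a model that excludes even one family has a cost per task that is at most linear in the dimensions.

**Proof (Overview) of Theorem 3:**

**Step 1 (Bounded slice rank):** A family of large slice rank can be mapped by (6) to any small family. Hence a model that excludes something has bounded slice rank. Over algebraically closed fields this principle is due to Kazhdan and Ziegler (2020) and Bik et al. (2022). Lemma 6 proves the real case that we need.

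**Step 2 (Removing an extractor):** If $\chi_1=0$, the term $B_1P_m$ can be absorbed into boundedly many matrices $C_j$. The same holds on the right.

**Step 3 (Total samples):** Theorem 1 and the instances of Theorem 2 now give matching bounds.

### 3.3 Identifying the Best Pair of Every Task

**Theorem 4.** *Let the noise be standard Gaussian, and let the tasks be drawn independently from an unknown, possibly degenerate, log-concave distribution. Put $t=2\log(JM^2/\delta)$. With probability at least $1-2\delta$ over tasks and pulls, BLEND with $\eta=1/4$ obeys the sample bounds of Theorem 1 and estimates every mean of every task to within $t\epsilon/2$.*

*Suppose also that a task almost surely has rank at most $r$ and a unique best pair. Let $\Delta$ be the smallest gap over the tasks, capped at $1$. Then restarts of BLEND identify all $M$ best pairs with probability at least $1-\delta$, using*
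$$\tilde O\left(\frac{M(d_1+d_2)r+r\,d_1d_2+r^4(d_1+d_2)}{\Delta^2}\right)$$
*pulls, without knowing $r$ or $\Delta$.*

## 4 Conclusions and Future Directions

Every nontrivial assumption closed under pooling and changes of features yields a shared representation of the form (1). One algorithm finds it, certifies it and attains the minimax rate of the assumption.

Three points remain open. We do not know whether the terms $Mk^2k_0$, $kk_0d_1d_2$ and $k^4(d_1+d_2+k)$ in (5) can be reduced. We assume that (2) is solved exactly and do not analyze running time. Finally, audits concentrate pulls on a few tasks, so the rates may change if all tasks must be sampled equally often.

## A Appendix

### A.1 Tools and Previous Results

**Fact 1** (Bhatia, 2007, Chapters 4 and 6). For positive definite $A,B$, let
$$A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2},\qquad d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|.$$
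Then $A\#B\preceq(A+B)/2$, $\det(A\#B)^2=\det A\det B$, and $(A\otimes A')\#(B\otimes B')=(A\#B)\otimes(A'\#B')$. Moreover,
$$d(A\#B,I)^2\le\tfrac12d(A,I)^2+\tfrac12d(B,I)^2-\tfrac14d(A,B)^2.$$

**Fact 2** (Borell, 1974). Let $\xi$ be a log-concave random vector and $f$ a seminorm with $\mathbb P(f(\xi)\le1)\ge3/4$. Then $\mathbb P(f(\xi)>t)\le3^{-(t+1)/2}$ for $t\ge1$.

**Lemma 1** (volumetric spanners; cf. Hazan and Karnin, 2016). *A finite $\mathcal X\subset\mathbb R^d$ contains a list $v_1,v_2,\dots$ of at most $2d$ arms such that every $x\in\mathcal X$ equals $\sum_jc_jv_j$ with $\|c\|\le1$.*

*Proof.* Passing to the span, assume $\mathcal X$ spans $\mathbb R^d$. Choose $2d$ arms, with repetition allowed, that maximize the determinant of $V=\sum_jv_jv_j^\top$. Let $c_j=x^\top V^{-1}v_j$ and $h=x^\top V^{-1}x=\|c\|^2$. Replacing $v_j$ by $x$ multiplies the determinant by $(1-v_j^\top V^{-1}v_j)(1+h)+c_j^2\le1$. Summing over $j$ gives $d(1+h)+h\le2d$, so $h\le1$. ∎

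Pulling each listed arm $n_\tau$ times and combining the averages gives the measurements of Section 2. For tables, use the product of the two lists.

**Lemma 2** (Flanders, 1962). *Let $Z$ have the largest rank $r$ in a linear space $\mathcal L$ of real matrices. Then $A(\ker Z)\subseteq\operatorname{im}Z$ for all $A\in\mathcal L$. Consequently every family in $\mathcal L$ has type $(0,r,r)$.*

*Proof.* Choose bases with $Z=\operatorname{diag}(I_r,0)$. For $i,j>r$, the minor of $Z+tA$ on rows $[r]\cup\{i\}$ and columns $[r]\cup\{j\}$ equals $tA_{ij}+O(t^2)$. It vanishes identically, so $A_{ij}=0$. If $\Pi_1,\Pi_2$ project onto the column and row spaces of $Z$, this gives $A=\Pi_1A+(I-\Pi_1)A\Pi_2$. ∎

### A.2 Properties of the Potential

This subsection is deterministic. Since $\mathcal R(A)\ge\|\log A\|^2$, the sublevel sets of $F_Y$ are compact and a minimizer $L$ exists.

**Lemma 3.** *The following hold.*

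*(a) $F_Y(K)\ge\Phi(Y)+\frac12\sum_id(K_i,L_i)^2$ for every admissible $K$.*

*(b) $L_i\preceq I$ for all $i$, and $H_i\succeq w_iL_i^{-1}$ when $w_i$ is finite.*

*(c) For finite $w_i$, we have $\|\beta_i(y)\|_{H_i}=\|G_iy\|$ for a matrix $G_i$ with $\|G_i\|_{\rm op}\le1$ and $\|G_i\|^2\le\Phi(Y)/w_i$.*

*Proof.* (a) Apply Fact 1 to each term of (2) at the point $(K_i\#L_i)_i$. Since $w_i\ge1$,
$$\Phi(Y)\le\tfrac12F_Y(K)+\tfrac12\Phi(Y)-\tfrac14\sum_id(K_i,L_i)^2.$$

(b) Let $\rho_i=Y_{(i)}L_{-i}Y_{(i)}^\top$, so that $\|Y\|_L^2=\operatorname{tr}(L_i\rho_i)$. For finite $w_i$, the gradient in $L_i$ vanishes:
$$\rho_i+w_i(I-L_i^{-1}+2L_i^{-1}\log L_i)=0.$$
Equivalently, $H_i=w_iL_i^{-1}(I-2\log L_i)$. Since $H_i\succeq w_iI$, each eigenvalue $l$ of $L_i$ satisfies $1-2\log l\ge l$. This forces $l\le1$, and both claims follow.

(c) Take $G_i=H_i^{-1/2}Y_{(i)}L_{-i}$. By (b), $L_{-i}^2\preceq L_{-i}$, so $G_iG_i^\top\preceq H_i^{-1/2}\rho_iH_i^{-1/2}\preceq I$. Also
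$$\|G_i\|^2\le\operatorname{tr}(H_i^{-1}\rho_i)\le\operatorname{tr}(L_i\rho_i)/w_i\le\Phi(Y)/w_i.\qquad∎$$

**Lemma 4.** *Let $Y'\in\mathbb R^{(\ell+1)\times(\ell+1)\times(\ell+1)}$ extend $Y$, and put $y_i'=Y'_{\{i\}^c}$. Suppose $\|b_i-\beta_i(y_i')\|_{H_i}\le1/4$ when $w_i$ is finite, and $b_i=0$ otherwise. Let $u_i=(-b_i,1)$. If $\Phi(Y')<\Phi(Y)+1/128$, then*
$$\max_i\sqrt{w_i}\|b_i\|\le1\qquad\text{and}\qquad|\langle Y',u_0\otimes u_1\otimes u_2\rangle|\le1.$$

*Proof.* **Splitting the new minimizer.** Let $L'$ minimize $F_{Y'}$. Take the Schur complement of the last diagonal entry $t_i$ of $L_i'$, and write
$$L_i'=\begin{pmatrix}K_i&0\\0&0\end{pmatrix}+t_iv_iv_i^\top,\qquad v_i=(-c_i,1).$$
A switched-off mode has $K_i=I$, $t_i=1$ and $c_i=0$. We have $\det L_i'=t_i\det K_i$ and $\operatorname{tr}L_i'=\operatorname{tr}K_i+t_i(1+\|c_i\|^2)$.

The matrix $K_i^{-1}$ is a principal submatrix of $(L_i')^{-1}$. Cauchy interlacing matches its eigenvalues injectively with eigenvalues of $(L_i')^{-1}$ that lie on the same side of $1$ and at least as far from it. Hence $\|\log K_i\|\le\|\log L_i'\|$, and
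$$\mathcal R(L_i')\ge\mathcal R(K_i)+(t_i-1-\log t_i)+t_i\|c_i\|^2.$$

Form $E_S$ from $Y'$ by restricting the modes in $S$ to $[\ell]$ and contracting each mode $i\notin S$ with $v_i$. Then $E_{\{0,1,2\}}=Y$ and $E_{\{i\}^c}=y_i'-Y_{(i)}^\top c_i$. Expanding $L_0'\otimes L_1'\otimes L_2'$ into eight terms gives
$$\Phi(Y')\ge F_Y(K)+\sum_{|S|\le2}\Big(\prod_{i\notin S}t_i\Big)\|E_S\|_{K_S}^2+\sum_iw_i\big(t_i-1-\log t_i+t_i\|c_i\|^2\big).\tag{7}$$

**Returning to the old minimizer.** By Lemma 3(a), the two sums in (7) and $\frac12\sum_id(K_i,L_i)^2$ total less than $1/128$. All their terms are nonnegative. Therefore $t_i\ge1/2$ and $d(K_i,L_i)\le1/8$, and the latter gives $K_i\succeq L_i/2$. Substituting these bounds loses a factor of at most $8$:
$$\sum_{|S|\le2}\|E_S\|_{L_S}^2+\sum_iw_i\|c_i\|^2\le\frac1{16}.\tag{8}$$

**Comparing coefficients.** Let $w_i$ be finite. By (8), the objective (3) with $y=y_i'$ is at most $1/16$ at $c_i$. This value equals the minimum plus $\|c_i-\beta_i(y_i')\|_{H_i}^2$. Hence both $\sqrt{w_i}\|\beta_i(y_i')\|$ and $\|c_i-\beta_i(y_i')\|_{H_i}$ are at most $1/4$.

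Since $H_i\succeq w_iI$, the triangle inequality gives $\sqrt{w_i}\|b_i\|\le1/2$. For $h_i=c_i-b_i$, it gives, together with Lemma 3(b),
$$\|h_i\|_{L_i^{-1}}\le\|h_i\|_{H_i}\le1/2.$$
For a switched-off mode, $h_i=0$.

**Bounding the residual.** Since $u_i=v_i+(h_i,0)$,
$$\langle Y',u_0\otimes u_1\otimes u_2\rangle=\sum_S\Big\langle E_S,\bigotimes_{i\in S}h_i\Big\rangle.$$
By (8) and Cauchy–Schwarz, the terms with $|S|\le2$ have absolute sum at most $\frac14(1+\frac32+\frac34)=\frac{13}{16}$. The remaining term vanishes if a mode is switched off. Otherwise its absolute value is at most
$$\|Y_{(0)}^\top h_0\|_{L_{-0}}\,\|h_1\|_{L_1^{-1}}\|h_2\|_{L_2^{-1}}\le\tfrac14\|h_0\|_{H_0}\le\tfrac18.$$
The total is at most $15/16$. ∎

**Lemma 5.** *Let $\Pi_i$ be orthogonal projections of rank at most $k_i$, with $k_i=0$ whenever $w_i=\infty$. Suppose $\bigotimes_i(I-\Pi_i)$ annihilates $A$, and $\|A\|^2\le e^\Lambda$ with $\Lambda\ge0$. Then*
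$$\Phi(Y)\le2+2\|Y-A\|^2+(\Lambda+\Lambda^2)\sum_iw_ik_i.$$

*Proof.* Take $K_i=I-(1-e^{-\Lambda})\Pi_i$. Then $\mathcal R(K_i)\le k_i(\Lambda+\Lambda^2)$. The matrix $\bigotimes_iK_i$ is bounded above both by $I$ and by $\bigotimes_i(I-\Pi_i)+e^{-\Lambda}I$. Therefore
$$\|Y\|_K^2\le2\|A\|_K^2+2\|Y-A\|_K^2\le2+2\|Y-A\|^2.\qquad∎$$

### A.3 Final Sample Complexity Bound

Consider one copy BLEND$(w)$. Each phase audits a new task, so there are at most $M$ phases. For the analysis, draw the measurements defining $b_i,\hat\nu,\tilde\nu$ for all tasks at the start of each phase, and reveal them only when requested. This does not change the law of the run.

**Good Event:** Let $\mathcal E$ be the event that the following hold in every phase and for every $p$.

- (E1) $\|b_i(p_i)-\beta_i(y_i(p_i))\|_{H_i}\le1/8$ whenever $w_i$ is finite.
- (E2) $|\hat\nu(p)-\nu(p)+e(p)|\le\frac18\sum_{|S|\in\{1,2\}}\prod_{i\in S}s_i(p)$.
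- (E3) $|\tilde\nu(p)-\nu(p)|\le1/4$.
- (E4) The new core entries have total squared error at most $3/1600$.

If $\xi$ is a vector of independent errors at precision $\tau$ and $g$ is independent of $\xi$, then $|\langle g,\xi\rangle|\le\tau\|g\|$ except with probability $2e^{-\iota/2}$. We apply this conditionally on the past:

- to each row of $G_i$, which gives (E1) by Lemma 3(c);
- to $g=\bigotimes_{i\in S}b_i$, which gives (E2), since blocks and profiles use different pulls;
- to single entries, which gives (E3) and (E4), since there are at most $3(\ell+1)^2$ new core entries.

There are at most $13M^2|\mathcal X||\mathcal Z|$ applications per phase. Hence $\mathbb P(\mathcal E)\ge1-\delta/2$.

**Proof of Theorem 1.**

**Correctness.** On $\mathcal E$, whenever $s(p)\le1$,
$$|\tilde\nu(p)-\hat\nu(p)-e(p)|\le\tfrac14+\tfrac68=1.\tag{9}$$
Call a task *good* in a phase if all its triples have $s\le1$ and $|e|\le4$. By (9), auditing a task that is not good raises a flag. On a good task $|\hat\nu-\nu|\le5$, so the output is $10\lambda=\epsilon$-optimal. Audited tasks are solved by (E3).

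Goodness is determined before the audits of the phase are drawn. If more than $\eta M$ unaudited tasks are not good, all $n$ audits miss them with probability at most $(1-\eta)^n\le\delta/(2M)$. A union bound over phases proves correctness.

**Number of phases.** Work on $\mathcal E$. Suppose $p$ is flagged, and let $Y'$ be the new core. By (E4), $\|Y'-Y^p\|\le1/20$. By (E1) and Lemma 3(c),
$$\|b_i-\beta_i(y_i')\|_{H_i}\le1/8+1/20\le1/4.$$
Either $s(p)>1$, or $s(p)\le1$ and (9) gives $|e(p)|>2$. In the second case $\|u_i\|\le\sqrt2$, so
$$|\langle Y',u_0\otimes u_1\otimes u_2\rangle|>2-2^{3/2}/20>1.$$
In both cases Lemma 4 gives $\Phi(Y')\ge\Phi(Y)+1/128$. Thus $\Phi(Y)\ge\ell/128$ in phase $\ell$.

If $k>M$, the copy that measures every table already satisfies (5). Otherwise, consider the copy with $w_i=\infty$ when $k_i=0$, and $k/k_i\le w_i<2k/k_i$ when $k_i>0$.

Let $A$ be the noiseless core, and write the anchors as $a^j=(m_j,x_j,z_j)$. Let $\Pi_0,\Pi_1,\Pi_2$ project onto the column spaces of the matrices whose $j$-th rows are $(c_{m_j1},\dots,c_{m_jk_0})$, $x_j^\top B_1$ and $z_j^\top B_2$. By (1), $\bigotimes_i(I-\Pi_i)$ annihilates $A$. By (E4), $\|Y-A\|^2\le\ell/512$. Lemma 5 with $\Lambda=\log(1+M^3S_0^2/\lambda^2)$ gives
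$$\frac\ell{128}\le\Phi(Y)\le2+\frac\ell{256}+6k(\Lambda+\Lambda^2).$$
Hence $\ell$ and $\Phi(Y)$ are $\tilde O(k)$ throughout the run.

**Total samples.** Every precision is at most $k/4$, and at most $1/2$ if the nonzero $k_i$ are equal. Under the hypothesis on $\epsilon$ we thus have $\lambda\tau\le1$, so $n_\tau=\tilde O(\epsilon^{-2}\tau^{-2})$. In the remaining case, $n_\tau$ is at most its value for $\epsilon=1/k$.

Using $1/w_i\le k_i/k$ and $k_i\le d_i$ for $i=1,2$, the costs are as follows, up to a factor $\tilde O(\epsilon^{-2})$.

| Measurement | Cost | Frequency |
|---|---|---|
| Audited tables | $d_1d_2/\eta$ | per phase |
| New core entries | $k^4$ | per phase |
| Arm profiles | $k^2(k_1d_1+k_2d_2)$ | per phase |
| Blocks with $0\in S$ | $k_0(d_1d_2+k_1d_2+k_2d_1)\le3k_0d_1d_2$ | per phase |
| Task profile | $k^2k_0$ | per task |
| Blocks with $0\notin S$ | $k_1d_2+k_2d_1+k_1k_2\le2(k_1d_2+k_2d_1)$ | per task |

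Summing over $\tilde O(k)$ phases and $M$ tasks gives (5). Running $J$ copies multiplies the cost by at most $J$, and a union bound makes them all correct. ∎

**Proof of Corollary 1.** The minors of order $r+1$ of $\sum_mc_m\Theta_m$ are homogeneous polynomials in $c$. They vanish on the simplex, hence on the positive orthant, hence everywhere. Lemma 2 gives type $(0,r,r)$, and Theorem 1 applies. ∎

### A.4 Lower Bound Proofs

**Proof of Theorem 2.** A *spike* is a matrix with one entry $2\epsilon$ and all others zero. Its only $\epsilon$-optimal pair is that entry. We combine three bounds. Each uses the chain rule for relative entropy and Pinsker's inequality.

**(i) Independent spikes.** Let $W$ be the set of entries in the first $k_1$ rows, or in the first $k_2$ columns. Suppose $D=|W|\ge2$; smaller $D$ is covered by (ii). Give each task an independent uniform spike in $W$.

First consider one task, and an algorithm making at most $n_0=D/(16\epsilon^2)$ pulls. Let $P_0$ be its law under the zero matrix, and let $N_v$ count its pulls of $v\in W$. Then $\mathrm{KL}(P_0\|P_v)=2\epsilon^2\,\mathbb E_0N_v$. Averaging over $v$, the success probability is at most
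$$1/D+\sqrt{\epsilon^2n_0/D}\le3/4.$$

We obtain such an algorithm for task $m$ by simulating the other tasks and aborting before the number $N_m$ of pulls of task $m$ exceeds $n_0$. Hence
$$\mathbb P(\text{error on }m)+\mathbb P(N_m>n_0)\ge1/4.$$
Summing over $m$ gives $(\eta+\delta)M+N/n_0\ge M/4$. Therefore $N\ge Mn_0/8$.

**(ii) Independent signs.** Let $\Theta_m=\pm2\epsilon\,e_1e_1^\top$, with independent uniform signs. The two signs have disjoint sets of $\epsilon$-optimal pairs. With $n_0=1/(16\epsilon^2)$ pulls, the single-task success probability is at most $\frac12+\epsilon\sqrt{n_0}=\frac34$. As in (i), $N\ge M/(128\epsilon^2)$.

**(iii) Hidden groups.** Let $D=d_1d_2$, $y=6\eta M$, $k'=\min(k,\lceil y\rceil)$ and $g=\lceil y/k'\rceil$. If $k'=\lceil y\rceil$, then $g=1$. Otherwise $k'=k<y$ and $g\le2y/k$. In both cases
$$y\le k'g\le M,\qquad(k'-1)g\le M/2,\qquad M/g\ge\min\{M,k/(12\eta)\}.$$

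Choose $k'$ disjoint random groups of $g$ tasks. Give each group one independent uniform spike, and let all other tasks be zero. This family is a sum of $k'$ rank-one tensors. Each can be placed in any of the three terms of (1), so the family has the required type.

Fix one group, and condition on the other groups and their spikes. Let $P_0$ be the law when this group's spike is erased. It depends neither on the group $G$ nor on the position $v$. A given triple lies in $G\times\{v\}$ with probability at most $2g/(MD)$, so
$$\mathbb E_{G,v}\,\mathrm{KL}(P_0\|P_{G,v})\le4\epsilon^2Ng/(MD).$$

If $N\le MD/(32g\epsilon^2)$, the expected fraction of $G$ that is solved is therefore at most $1/D+1/4\le3/4$. The expected number of errors among grouped tasks is then at least $k'g/4$. Correctness bounds this number by
$$\eta M+\delta k'g\le\big(\tfrac16+\tfrac1{16}\big)k'g<k'g/4,$$
a contradiction. Hence $N\ge\frac D{32\epsilon^2}\min\{M,k/(12\eta)\}$.

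The largest of the three bounds gives the theorem. ∎

### A.5 Classification Proofs

**Lemma 6.** *Let $n\ge1$. Every family either can be mapped by (6) to every family of size $(n,n,n)$, or has a type with $k_0\le n$ and $k_1,k_2\le3^nn^2$.*

*Proof.* Let $\mathcal L$ be the span of the tasks and $R_j=3^{n-j}n^2$. Take the largest $j\le n$ for which $\mathcal L$ has a $j$-dimensional subspace $\mathcal U$ whose nonzero elements all have rank at least $R_j$.

*Case $j<n$.* For each $A\in\mathcal L$ there is $u(A)\in\mathcal U$ with $\operatorname{rank}(A-u(A))<R_{j+1}$. This is clear for $A\in\mathcal U$, and otherwise follows from maximality of $j$ applied to $\mathcal U+\mathbb RA$.

For any scalar $t$, the element $u(A+tA')-u(A)-tu(A')$ of $\mathcal U$ has rank below $3R_{j+1}=R_j$. It is therefore zero, and $u$ is linear. Apply Lemma 2 to the linear space $\{A-u(A):A\in\mathcal L\}$, and use a basis of $\mathcal U$ for the last term of (1). This gives the stated type.

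*Case $j=n$.* We use a standard argument on locally dependent operators (cf. Brešar and Šemrl, 1999). Let $Z_1,\dots,Z_n$ be a basis of $\mathcal U$. We choose $x_1,\dots,x_n$ so that the $n^2$ vectors $Z_a^\top x_b$ are independent.

Given $x_1,\dots,x_{b-1}$, let $\Pi$ project onto the orthogonal complement of the at most $n^2-n$ vectors already obtained. The matrices
$$T(x)=[\Pi Z_1^\top x,\dots,\Pi Z_n^\top x]$$
form a linear space. Suppose its largest rank, attained at $\bar x$, is below $n$, and take $0\ne g\in\ker T(\bar x)$. By Lemma 2, $\Pi(\sum_ag_aZ_a)^\top x=T(x)g$ lies in $\operatorname{im}T(\bar x)$ for all $x$. Then
$$\operatorname{rank}\sum_ag_aZ_a\le(n-1)+(n^2-n)<R_n,$$
a contradiction. So some $T(x_b)$ has rank $n$, which completes the induction.

By independence, for any target array $(\theta_{abc})$ we can solve $x_b^\top Z_az_c=\theta_{abc}$ for $z_1,\dots,z_n$. This is a map of the form (6). ∎

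**Proof of Theorem 3.** If $\mathcal C$ contains all families, use Theorem 1, and Theorem 2 with type $(0,d_1,0)$.

Otherwise $\mathcal C$ omits some family. It then omits the zero padding of that family to a size $(n,n,n)$. By Lemma 6, all members of $\mathcal C$ have types bounded in terms of $n$.

Suppose $\chi_1=0$. Then $\mathcal C$ omits a family of some size $(n',1,n')$. For any member and any vector $x$, the matrix with rows $x^\top\Theta_m$ has rank below $n'$, since otherwise (6) would produce the omitted family.

Let $\Pi$ project onto the column space of $B_1$. Applying this rank bound to an orthonormal basis of that space shows that the matrices $\Pi\Theta_m$ span at most $k_1n'$ dimensions. The matrices $(I-\Pi)\Theta_m$ have type $(k_0,0,k_2)$. So the member has type $(k_0+k_1n',0,k_2)$. The same argument on the right applies if $\chi_2=0$.

Thus every member has a type with $k$ bounded in terms of $\mathcal C$, and with $k_i=0$ whenever $\chi_i=0$. Running BLEND, truncated at the budget of Theorem 1, gives the upper bound.

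For the lower bound, (6) maps any nonzero family to any rank-one tensor. So $\mathcal C$ contains the instances of (ii), and those of (iii) with $k=1$. If $\chi_1=1$, it also contains the instances of (i) with one row. If $\chi_2=1$, it contains those with one column. ∎

### A.6 Proofs for Log-concave Tasks

**Proof of Theorem 4.** Fix a copy BLEND$(w)$, with confidence $\delta'=\delta/J$, and a phase. Condition on the audit order, the parameters of previously audited tasks, all earlier pulls, and the arm profiles of this phase.

This copy has never pulled an unaudited task. Let $\xi_m$ consist of $\Theta_m$ and the measurement error of its profile. For unaudited $m$, the $\xi_m$ are conditionally independent, identically distributed and log-concave.

The vector $b_0(m)$ is linear in $\xi_m$. In (4), the terms with $0\notin S$, including $\nu(p)$, are linear in $\Theta_m$. Those with $0\in S$ are linear in $b_0(m)$, with coefficients fixed by the conditioning. Hence
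$$f(\xi_m)=\max\Big\{\sqrt{w_0}\|b_0(m)\|,\ \tfrac14\max_{x,z}|e(m,x,z)|\Big\}$$
is a fixed seminorm of $\xi_m$.

On $\mathcal E$, reaching step 4 requires $f\le1$ on all $n$ audited tasks, and $s_1,s_2\le1$ on all arms. There are two cases.

- If $\mathbb P(f\le1)<3/4$, then all $n$ audited tasks have $f\le1$ with probability at most $(3/4)^n\le\delta'/(2M)$.
- Otherwise, by Fact 2, some unaudited task has $f>t$ with probability at most $Me^{-t/2}=\delta'/M$.

Take a union bound over phases and include the failure of $\mathcal E$. With probability at least $1-2\delta'$, every task in step 4 has $f\le t$. Then (E2) gives $|\hat\nu-\nu|\le4t+6t/8\le5t$, so $\lambda\hat\nu$ has error at most $t\epsilon/2$. Audited tasks and the copy that measures all tables are covered by (E3). The sample bounds use only $\mathcal E$. A union bound over copies proves the first claim.

For the second claim, the support of a log-concave distribution is convex, so Corollary 1 applies. For $j=1,2,\dots$, run BLEND with confidence $\delta/(4j^2)$ and with $\epsilon$ chosen so that $t\epsilon=2^{-j}$. Stop when, in every task, the two largest estimates differ by more than $2^{-j}$.

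With probability at least $1-\delta$, every run $j$ has errors at most $2^{-j}/2$ and obeys Corollary 1. On this event the returned pairs are optimal, and the procedure stops once $2^{1-j}<\Delta$. Summing the geometrically growing costs gives the stated bound. ∎

## B Table of Notations

| Notation | Definition |
|---|---|
| $(k_0,k_1,k_2)$, $k$ | Type of the decomposition (1), and its sum |
| $\eta$ | Fraction of tasks allowed to be wrong |
| $\nu$ | Mean reward in units of $\epsilon/10$ |
| $Y$, $Y^p$ | Measured core, and its exact extension by $p$ |
| $w_i$, $L_i$, $\Phi$ | Weights, minimizer and minimum in (2) |
| $b_i$, $s_i$ | Interpolation coefficients, and their weighted norms |
| $e$, $\hat\nu$, $\tilde\nu$ | Residual, prediction and audited table |
| $\chi_1,\chi_2$ | Indicators in Definition 1 |
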